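# The Best Sustainable Mean-Variance Investment and Risk Control Strategy: An Exact Solution for Diffusion Risk and Bounds for Jump Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-variance (MV) insurer chooses her investment and her volume of liabilities in a market with constant coefficients. We call a strategy sustainable if she never prefers to abandon it for the known time-consistent strategy $u^*$. When the risk process is a diffusion, we find the unique best sustainable strategy in closed form, for every horizon $T$. It multiplies $u^*$ by a forward auxiliary process reflected in a shrinking interval. It has the same terminal variance as $u^*$, and its mean is higher by exactly $\kappa^2T^2/(8\theta)$, where $\kappa$ is the squared Sharpe ratio of the market and $\theta$ is the risk aversion. It obeys a Bellman principle, and it is an equilibrium when deviations are followed by a return to $u^*$. With jumps, the best sustainable strategy still exists and is unique. If the stock has a nonzero risk premium, $u^*$ underwrites a positive amount, and claims have a third moment, its gain over long horizons is again of order $T^2$, with a strictly smaller constant.

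## 1 Introduction

An insurer's asset returns and underwriting results are correlated, so her portfolio and her exposure to claims should be chosen together. We study this choice under the MV criterion in the model of Zou and Cadenillas (2014) and Shen and Zou (2021), which has a bond, a stock, and a jump-diffusion risk process.

The MV criterion is time-inconsistent. The precommitment strategy of Zhou and Li (2000) is best at the initial date, but the insurer later wants to leave it. The equilibrium approach of Basak and Chabakauri (2010) and Björk and Murgoci (2010), applied to insurers by Zeng and Li (2011), leads to a deterministic strategy $u^*$. Building on Yang (2020), Shen and Zou (2021, Theorem 3.5) derive $u^*$ from an auxiliary process that runs forward in time. Its value exceeds that of riskless investment by $\kappa T/(2\theta)$.

The equilibrium approach has been extended to semimartingale markets (Czichowsky, 2013) and to regular-singular controls (Liang et al., 2026). Closer to our question are works that look for a compromise with precommitment. Cui et al. (2017) and Shi et al. (2023) let a planner impose penalties on later selves. Vigna (2020) compares the standard strategies by their rewards at intermediate dates. Karnam et al. (2017) restore dynamic programming by letting preferences evolve. We use no external penalty, and we require every later self to accept the plan under her original preferences. We know of no published solution of this problem.

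Our results are as follows.

- For diffusion risk, we solve the problem exactly at every horizon (Theorem 3.1). The value $\kappa T/(2\theta)$ becomes $\kappa T/(2\theta)+\kappa^2T^2/(8\theta)$, with no increase in variance. We also find the whole mean-variance frontier of sustainable strategies (Proposition 3.3).
- In the same model, the solution is time-consistent in two senses. It remains optimal when the problem is restarted from the current auxiliary state. It is also the best equilibrium that a return to $u^*$ can support (Proposition 4.2).
- With jumps, we prove existence and uniqueness, and we improve on $u^*$ explicitly whenever the stock has a nonzero risk premium (Theorem 3.4). If, in addition, $u^*$ underwrites a positive amount and claims have a third moment, we bound the long-horizon gain from both sides. We find its exact growth constant when the market is also complete (Theorem 3.5). We do not obtain a finite-horizon closed form with jumps.

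Several ideas come from elsewhere. Sustainable plans are due to Chari and Kehoe (1990), and Bernheim et al. (2015) study such personal rules for a time-inconsistent agent. Cumulative multipliers for participation constraints appear in Marcet and Marimon (2019) and, together with reflected processes, in Miao and Zhang (2015). Our upper bound with jumps adapts the classical proof of Fefferman's martingale inequality (Garsia, 1973).

Section 2 sets up the problem and Section 3 states the main results. Section 4 compares them with the game-theoretic and precommitment strategies. Section 5 gives numerical values and Section 6 concludes. The longer proofs are in Appendix A.

## 2 The Framework

### 2.1 The Market Model

Let $W_1,W_2$ be Brownian motions, $N$ a Poisson process of rate $\lambda\ge0$, and $\gamma,\gamma_1,\gamma_2,\dots$ identically distributed positive claim sizes with $\mathbb E\gamma^2<\infty$. All of these are independent. The filtration $(\mathcal F_s)$ is the augmented one generated by $W_1$, $W_2$ and the aggregate claims. We write $\mathbb E_s$, $\operatorname{Var}_s$ and $\operatorname{Cov}_s$ for conditional moments.

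The bond earns interest $r$. The stock has return $\mu\,ds+\sigma\,dW_1$ with $\sigma>0$. One unit of liability earns premiums at rate $p$ and costs
$$R_s=\alpha s+\beta\big(\rho W_1(s)+\sqrt{1-\rho^2}\,W_2(s)\big)+\sum_{i\le N_s}\gamma_i .$$

A strategy $u=(\pi,L)^\top$ specifies the amount in the stock and the number of liability units. It is *admissible* if it is predictable and $\mathbb E\int|u_s|^2ds<\infty$. We do not require it to be a function of current wealth alone. Wealth satisfies
$$dX^u_s=rX^u_s\,ds+u_s^\top(b\,ds+dM_s),\qquad M_s=\big(\sigma W_1(s),\ \mathbb ER_s-R_s\big)^\top .$$
The drift $b$ and the covariance rate $\Sigma$ of $M$ are
$$b=\begin{pmatrix}\mu-r\\ p-\alpha-\lambda\mathbb E\gamma\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\sigma^2&-\rho\beta\sigma\\-\rho\beta\sigma&\beta^2+\lambda\mathbb E\gamma^2\end{pmatrix}.$$

Throughout, $\Sigma$ is invertible, as in Shen and Zou (2021), and $b\ne0$. Define
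$$k=(\kappa_1,\kappa_2)^\top=\Sigma^{-1}b,\quad \kappa=b^\top k,\quad \tau_s=\kappa(T-s),\quad B=k^\top M,\quad S_s=\kappa s+B_s .$$
Then $\langle B\rangle_s=\kappa s$. Our $\kappa$ is their $\kappa_3$.

### 2.2 The Problem

For $\theta>0$, the objective at time $s$ is
$$J_s(u)=\mathbb E_sX^u_T-\frac\theta2\operatorname{Var}_sX^u_T .$$
The strategy of Shen and Zou and its MV value are
$$u^*_s=\frac{e^{-r(T-s)}}{\theta}\,k,\qquad J^*(s,x)=xe^{r(T-s)}+\frac{\tau_s}{2\theta}.$$
Under $u^*$, terminal wealth has conditional mean $xe^{r(T-s)}+\tau_s/\theta$ and conditional variance $\tau_s/\theta^2$.

**Remark 2.1.** The optimality statement in their Theorem 3.5 needs a qualification. When their auxiliary process starts from current wealth, it equals expected wealth, so their modified objective is $J_t$ itself. The precommitment strategy then does better than $u^*$. The statement does hold among deterministic strategies. We therefore need a precise class of random strategies that an insurer without commitment can follow.

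**Definition 2.2.** An admissible strategy on $[t,T]$ is *sustainable* if $J_s(u)\ge J^*(s,X^u_s)$ a.s. for every $s\in[t,T]$. The set of these strategies is $\mathcal S_t$.

The set $\mathcal S_t$ contains $u^*$ and does not depend on initial wealth. Section 4.1 gives its game-theoretic meaning.

**Problem 2.3 (A Sustainable MV Problem).** Given $X_t=x$, maximize $J_t(u)$ over $\mathcal S_t$.

We measure the improvement on $u^*$ by
$$\mathcal H(T)=\theta\Big(\sup_{u\in\mathcal S_0}J_0(u)-J^*(0,x)\Big).$$

Now let $\lambda=0$. For $\tau\ge0$, put
$$z(\tau,y)=e^{\,y-1-\tau/2},\qquad [y_-(\tau),y_+(\tau)]=\{y>0:\ y-1-\log y\le\tau/2\}.$$
On this interval $z\le y$, with equality exactly at the endpoints. Hence $z(\tau,\cdot)$ maps the interval into itself. For $\tau>0$ the endpoints are smooth and satisfy $y_-<1<y_+$. As $\tau\downarrow0$, we have $y_\pm(\tau)=1+O(\sqrt\tau)$.

For $y\in[y_-(\tau_t),y_+(\tau_t)]$, our auxiliary process is
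$$dY_s=-dS_s+dK_s,\qquad Y_t=y,\qquad y_-(\tau_s)\le Y_s\le y_+(\tau_s).\tag{2.1}$$
Here $K$ increases only at the lower endpoint and decreases only at the upper one. On each $[t,T']$ with $T'<T$ the barriers stay apart. So (2.1) has a unique continuous adapted solution there, with $K$ of finite variation (Burdzy et al., 2009, Theorem 2.6). It extends continuously by $Y_T=1$.

**Problem 2.4 (A Time-Consistent Extension).** Given $X_t=x$ and $Y_t=y$, maximize
$$\mathcal J(t,x,y;u)=\mathbb E_tX^u_T-\frac{\theta}{2z(\tau_t,y)}\operatorname{Var}_tX^u_T$$
over $\mathcal S_t$. The value function is denoted by $\mathcal V(t,x,y)$.

The point $y=1+\tau_t/2$ lies in the interval and gives $z=1$. Thus Problem 2.4 contains Problem 2.3.

## 3 Main Results

### 3.1 Explicit Solutions for Diffusion Risk

With $z=z(\tau,y)$, define
$$g(\tau,y)=\tfrac12(y^2+1+\tau)-z,\qquad v(\tau,y)=1-z^2+2z(y-1).$$

**Theorem 3.1.** *Let $\lambda=0$, $t<T$ and $y\in[y_-(\tau_t),y_+(\tau_t)]$, and write $z=z(\tau_t,y)$. The unique optimal strategy of Problem 2.4 is*
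$$\hat u_s=Y_s\,u^*_s,\qquad s\in[t,T],$$
*and*
$$\mathcal V(t,x,y)=xe^{r(T-t)}+\frac1{2\theta}\Big(\tau_t+(y-1)^2-\frac{(z-1)^2}{z}\Big).\tag{3.1}$$
*Let $\hat X$ be its wealth process. Every $u\in\mathcal S_t$ satisfies*
$$\mathcal J(t,x,y;u)\le\mathcal V(t,x,y)-\frac\theta{2z}\operatorname{Var}_t\big(X^u_T-\hat X_T\big).\tag{3.2}$$
*At each date $s\in[t,T]$,*
$$J_s(\hat u)-J^*(s,\hat X_s)=\frac{\big(Y_s-z(\tau_s,Y_s)\big)^2}{2\theta},\tag{3.3}$$
*and this is a.s. positive for each $s\in(t,T)$.*

*In particular, the choice $Y_t=1+\tau_t/2$ solves Problem 2.3, with*
$$\mathbb E_t\hat X_T=xe^{r(T-t)}+\frac{\tau_t}{\theta}+\frac{\tau_t^2}{8\theta},\qquad \operatorname{Var}_t\hat X_T=\frac{\tau_t}{\theta^2}.\tag{3.4}$$
*Hence $\mathcal H(T)=\kappa^2T^2/8$ for every $T>0$.*

*Proof.* See Appendix A.2. ∎

**Remark 3.2.** The proof allows $\mathcal F_t$-measurable $x$ and $y$. By uniqueness in (2.1), restarting $Y$ from $(s,Y_s)$ reproduces the same process. So the continuation of $\hat u$ solves Problem 2.4 at $(s,\hat X_s,Y_s)$ for every $s<T$. This is a Bellman principle in the variables $(t,x,y)$.

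**Proposition 3.3.** *Let $\lambda=0$, $t<T$ and $u\in\mathcal S_t$. There is a unique $\mathcal F_t$-measurable $y\in[y_-(\tau_t),y_+(\tau_t)]$ with*
$$\mathbb E_tX^u_T=xe^{r(T-t)}+g(\tau_t,y)/\theta .$$
*For this $y$, we have $\operatorname{Var}_tX^u_T\ge v(\tau_t,y)/\theta^2$. The strategy $\hat u$ started from $y$ has this mean and attains the bound.*

*Proof.* See Appendix A.2. ∎

### 3.2 Results for Jump Risk

Let $\kappa_0=(\mu-r)^2/\sigma^2$. If $\mu\neq r$, let $Y^0$ solve (2.1) for the market in which only the stock is risky. That is, replace $(\kappa,B)$ by $(\kappa_0,(\mu-r)W_1/\sigma)$, and start from $Y_0^0=1+\kappa_0T/2$.

**Theorem 3.4.** *For every $\lambda\ge0$, Problem 2.3 with $t=0$ has a unique solution. If $\mu\ne r$, the strategy*
$$\pi_s=\pi^*_s+(Y^0_s-1)\frac{\mu-r}{\theta\sigma^2}e^{-r(T-s)},\qquad L_s=L^*_s\tag{3.5}$$
*is sustainable. Its terminal variance equals that of $u^*$, and its mean is higher by $\kappa_0^2T^2/(8\theta)$.*

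*Proof.* See Appendix A.3. ∎

Strategy (3.5) leaves the liabilities unchanged. To describe what both controls can achieve, suppose $\kappa_2>0$, so that $L^*>0$. Put $j=\kappa_2\gamma$ and
$$\nu=1+\frac{2\lambda\,\mathbb Ej^3}{3\kappa},\qquad \ell=\frac\kappa2-\lambda\,\mathbb E\Big[\log(1+j)-j+\frac{j^2}2\Big].$$
Since $\kappa\ge\lambda\mathbb Ej^2$, we have $0<\ell<\kappa/2$ when $\lambda>0$.

**Theorem 3.5.** *Suppose $\lambda>0$, $\kappa_2>0$, $\mu\ne r$ and $\mathbb E\gamma^3<\infty$. Then*
$$\frac{\kappa^2}{8\nu}\le\liminf_{T\to\infty}\frac{\mathcal H(T)}{T^2}\le\limsup_{T\to\infty}\frac{\mathcal H(T)}{T^2}\le\frac{\kappa\ell}4<\frac{\kappa^2}8 .\tag{3.6}$$
*If also $\gamma$ is constant and $\beta^2(1-\rho^2)=0$, then $\mathcal H(T)/T^2\to\kappa\ell/4$.*

*Proof.* See Appendix A.4. ∎

### 3.3 Economic Discussions

In the diffusion model, the insurer starts with $1+\kappa T/2$ times the position $u^*$. She cuts it after gains and raises it after losses. A current loss is thus partly offset by higher expected future gains, which is how the mean rises at no cost in variance. The Sharpe ratio of terminal wealth increases from $\sqrt{\kappa T}$ to $\sqrt{\kappa T}\,(1+\kappa T/8)$.

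By (3.3), the barriers are the states in which the current self is indifferent between $\hat u$ and $u^*$. Since $Y$ is positive and bounded, $\hat u$ is bounded and has the same signs as $u^*$. If $u^*$ avoids short sales and negative liabilities, so does $\hat u$.

The value of $u^*$ depends on claims only through their first two moments. Theorem 3.5 shows that the best sustainable value depends on more. If $\mathbb E\gamma^4<\infty$, both bounds in (3.6) lie within $\kappa\lambda\mathbb Ej^4/16$ of
$$\frac{\kappa^2}8-\frac{\kappa\lambda\,\mathbb Ej^3}{12}.$$
This identifies the leading long-horizon cost of skewness when claims are small.

## 4 Comparison Analysis

### 4.1 Comparison with Game-Theoretic Strategies

Consider the rule that follows a plan $u$ until some self departs from it, and follows $u^*$ afterwards. Suppose the self at time $s$ uses an admissible $u'$ on $(s,s+\epsilon]$. Let
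$$A=\Big\{\int_s^{s+\epsilon}|u'_w-u_w|^2dw>0\Big\}.$$
The resulting strategy $u^\epsilon$ equals $u$ up to $s$ and $u'$ on $(s,s+\epsilon]$. After that it equals $u^*$ on $A$ and $u$ off $A$.

**Definition 4.1.** The plan $u$ is *self-enforcing* if, for every $s<T$, every admissible $u'$ and every sequence $\epsilon\downarrow0$,
$$\limsup\ \frac{J_s(u^\epsilon)-J_s(u)}{\epsilon}\le0\quad\text{a.s.}$$

This is the usual first-order equilibrium condition, applied to a rule that remembers deviations.

**Proposition 4.2.**

*(i) For every $\lambda\geq0$, a self-enforcing plan is sustainable. If $u=u^*$, or if $u$ is sustainable and $\mathbb P(A)=1$, then*
$$J_s(u^\epsilon)-J_s(u)\le\frac{e^{\kappa\epsilon}-1-\kappa\epsilon}{2\theta}.$$

*(ii) If $\lambda=0$, then $\hat u$ is self-enforcing from every initial state. For small $\epsilon$, no deviation gains more than $C\epsilon^{3/2}$, where $C$ depends only on $(s,Y_s)$ and the model parameters.*

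*Proof.* See Appendix A.5. ∎

By (i), $u^*$ is itself an equilibrium, so the return to it is credible. For diffusion risk, the solution of Problem 2.3 is therefore the unique best self-enforcing plan. This does not conflict with the uniqueness of open-loop equilibria in Hu et al. (2017), where later selves do not react to a deviation. The construction does rely on continuous time, in which there is no last decision date.

### 4.2 Comparison with Precommitment Strategies

Write $\tau=\kappa T$. The precommitment value is $xe^{rT}+(e^\tau-1)/(2\theta)$ (Shen and Zou, 2021, Proposition 3.2). For diffusion risk this exceeds the value of Problem 2.3, so the precommitment strategy is not sustainable at any horizon. The strategy $\hat u$ recovers the fraction
$$\frac{\tau^2}{4(e^\tau-1-\tau)}$$
of the gap between $u^*$ and precommitment. This fraction tends to $1/2$ as $\tau\downarrow0$.

## 5 Numerical Studies

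The table reports $\theta(J_0-xe^{rT})$ for three strategies in the diffusion model. It also gives the starting point and initial interval of $Y$.

| $\kappa T$ | $u^*$ | $\hat u$ | Precommitment | $Y_0$ | Initial interval |
|---|---|---|---|---|---|
| 0.5 | 0.250 | 0.281 | 0.324 | 1.25 | [0.45, 1.88] |
| 1 | 0.500 | 0.625 | 0.859 | 1.50 | [0.30, 2.36] |
| 2 | 1.000 | 1.500 | 3.195 | 2.00 | [0.16, 3.15] |
| 4 | 2.000 | 4.000 | 26.799 | 3.00 | [0.05, 4.51] |

For jump risk, take $\rho=0$ and the default parameters of Shen and Zou:
$$r=0.01,\ \ \mu=0.05,\ \ \sigma=0.25,\ \ \alpha=0.08,\ \ \beta=\lambda=0.1,\ \ \gamma=0.3,\ \ p=0.15 .$$
Then $\kappa\approx0.110$ and $j\approx0.632$. By (3.6), the long-horizon improvement lies between $86.7\%$ and $89.6\%$ of the diffusion value $\kappa^2T^2/8$.

## 6 Conclusions

For diffusion risk, a reflected forward auxiliary process gives the best strategy that every self weakly prefers to $u^*$. It raises the mean by $\kappa^2T^2/(8\theta)$ at unchanged variance, and it is self-enforcing. Under the assumptions of Theorem 3.5, jumps preserve the quadratic order and lower the constant. With jumps, the finite-horizon optimizer and the exact long-horizon constant in incomplete markets remain to be found.

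## Appendix A Proofs

### A.1 Preliminaries

For an admissible $u$ on $[t,T]$, set
$$a_s=\theta e^{r(T-s)}u_s,\qquad \xi_s=\int_s^Ta_w^\top(b\,dw+dM_w).$$
Then $X^u_T=e^{r(T-s)}X^u_s+\xi_s/\theta$, and $u^*$ corresponds to $a=k$. Take right-continuous versions of
$$m_s=\mathbb E_s\xi_t,\quad G_s=\mathbb E_s\xi_s,\quad V_s=\operatorname{Var}_s\xi_s,\quad D_s=G_s-\tau_s,\quad H_s=G_s-\tfrac12V_s-\tfrac12\tau_s .$$
We have $H_s=\theta\big(J_s(u)-J^*(s,X^u_s)\big)$, so sustainability means $H\ge0$. Also,
$$dG=dm-a^\top(b\,ds+dM),\qquad V_s=\mathbb E_s\langle m\rangle_T-\langle m\rangle_s.\tag{A.1}$$
Let $Z^s$ solve $dZ^s=-Z^s_-\,dB$ with $Z^s_s=1$. Then $\mathbb E_s(Z^s_w)^2=e^{\kappa(w-s)}$.

**Lemma A.1.** *For $s\le w\le T$ and all real $c$,*
$$G_s=\mathbb E_s[Z^s_wG_w]-\operatorname{Cov}_s(Z^s_w,m_w),\qquad G_s^2\le(e^{\tau_s}-1)V_s,\tag{A.2}$$
$$H_s+cD_s\le\tfrac12c^2\tau_s+\tfrac12(1+c)^2(e^{\tau_s}-1-\tau_s).\tag{A.3}$$
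*Moreover, $V_t$ lies between two positive constant multiples of $\mathbb E_t\int_t^T|a_s|^2ds$.*

*Proof.* Since $\Sigma k=b$, the product $Z^s_w(\xi_s-\xi_w)$ is a local martingale in $w$. Both factors have square integrable suprema, so it is a martingale. Substituting $\xi_s-\xi_w=m_w-m_s+G_s-G_w$ gives the identity in (A.2). The inequality follows from $w=T$ and Cauchy–Schwarz. It implies
$$(1+c)G_s-\tfrac12V_s\le\tfrac12(1+c)^2(e^{\tau_s}-1),$$
which is (A.3).

The upper bound on $V_t$ follows from the Itô isometry. For the lower bound, let $F_s=\xi_t-\xi_s=m_s-G_s$. By (A.2), $\mathbb E_tF_s^2\le4e^{\kappa T}V_t$. Since $(a^\top b)^2\le\kappa\,a^\top\Sigma a$, Itô's formula gives
$$\mathbb E_tF_T^2\ge\mathbb E_t\int_t^T\big(\tfrac12a_s^\top\Sigma a_s-2\kappa F_s^2\big)ds .$$
As $\Sigma$ is positive definite, the claim follows. ∎

### A.2 Proofs of Theorem 3.1 and Proposition 3.3

Here $\lambda=0$, so all martingales are continuous. Hats mark the quantities of $\hat u$. Put $\zeta_s=z(\tau_s,Y_s)$.

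*Step 1: the moments of $\hat u$.* Let $\mathcal D=-\partial_\tau-\partial_y+\frac12\partial_{yy}$. For smooth $\varphi$, on $[t,T)$,
$$d\varphi(\tau_s,Y_s)=\kappa\,\mathcal D\varphi\,ds+\varphi_y\,(dK-dB).$$
Direct differentiation gives
$$\mathcal Dz=0,\quad z_y=z;\qquad \mathcal Dg=-y,\quad g_y=y-z;\qquad \mathcal Dv=-z^2,\quad v_y=2z(y-z).$$
Since $Y=\zeta$ on the support of $dK$,
$$dg=-Y\,dS+\zeta\,dB,\qquad dv=-\kappa\zeta^2ds-2\zeta(Y-\zeta)\,dB .$$
All coefficients are bounded, and $g(0,1)=v(0,1)=0$. Integrating up to $T$ gives $\hat\xi_s=g(\tau_s,Y_s)+\int_s^T\zeta\,dB$. Therefore
$$d\hat m=\zeta\,dB,\qquad \hat G_s=g(\tau_s,Y_s),\qquad \hat V_s=v(\tau_s,Y_s),\qquad \hat H_s=\tfrac12(Y_s-\zeta_s)^2.\tag{A.4}$$
So $\hat u$ is sustainable, and (3.3) and (3.4) hold. Computing $g-v/(2z)$ shows that $\mathcal J(t,x,y;\hat u)$ equals the right side of (3.1).

Fix $s\in(t,T)$ and suppose $Y_s=y_+(\tau_s)$. Then $K$ is nonincreasing just before $s$. For all $w<s$ close to $s$,
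$$S_s-S_w\le Y_w-Y_s\le y_+(\tau_w)-y_+(\tau_s)=O(s-w).$$
This event is null, by the law of the iterated logarithm for time-reversed Brownian motion. The lower endpoint is treated in the same way. Hence $\hat H_s>0$ a.s.

*Step 2: a multiplier.* On $[t,T)$ define
$$\Lambda_s=\exp\int_t^s\frac{\zeta_w}{1-\zeta_w}\,dK_w .$$
We have $\zeta<1$ where $K$ increases and $\zeta>1$ where $K$ decreases. So $\Lambda$ is finite, continuous and nondecreasing. Using $d\zeta=\zeta(dK-dB)$, we get
$$d(\Lambda\zeta)=d\Lambda-\Lambda\zeta\,dB,\qquad \hat H\,d\Lambda=0.\tag{A.5}$$

To control $\Lambda$ near $T$, let
$$f=1+z(y-2)=z\log z-z+1+\tfrac12z\tau\ \ge\ \tfrac12z\tau .$$
Then $\mathcal Df=0$ and $f_y=z(y-1)$. At either endpoint $f=(1-y)^2$, so $fz/(1-z)+f_y=0$ there. It follows that $\Lambda_sf(\tau_s,Y_s)$ is a nonnegative local martingale, hence a supermartingale. Since $\zeta\ge y_-(\tau_t)>0$,
$$\mathbb E_t\Lambda_s\le C/\tau_s.\tag{A.6}$$

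*Step 3: comparison.* Let $u\in\mathcal S_t$ and $n=m-\hat m$. Define
$$P=\Lambda\big[\zeta(G-\hat G)-\tfrac12(V-\hat V)\big]=\Lambda\big[H-\hat H+(\zeta-1)(D-\hat D)\big].$$
By (A.1), the drift of $G-\hat G$ is $-(a-\hat a)^\top b\,ds$, and
$$d\langle B,G-\hat G\rangle=d\langle B,n\rangle-(a-\hat a)^\top b\,ds .$$
Together with (A.4) and (A.5), this shows that the finite variation part of $dP$ is
$$H\,d\Lambda-\Lambda\,d\langle\hat m,n\rangle+\tfrac12\Lambda\,d\big(\langle m\rangle-\langle\hat m\rangle\big)=H\,d\Lambda+\tfrac12\Lambda\,d\langle n\rangle\ \ge\ \tfrac12\,d\langle n\rangle .$$

Both $|Y_s-1|$ and $|\zeta_s-1|$ are at most $C\sqrt{\tau_s}$. Hence
$$|\hat D_s|=\kappa\Big|\mathbb E_s\int_s^T(Y_w-1)\,dw\Big|\le C\tau_s^{3/2}.$$
Now (A.3) with $c=\zeta_s-1$, together with $\hat H\ge0$, gives $P_s\le C\Lambda_s\tau_s^2$.

Fix $s<T$, and let the stopping times $\eta_i\uparrow s$ localize the martingale part of $P$. Then
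$$P_t+\tfrac12\mathbb E_t\big[\langle n\rangle_{\eta_i}-\langle n\rangle_t\big]\le C\,\mathbb E_t\big[\Lambda_{\eta_i}\tau_{\eta_i}^2\big].$$
The variables on the right are dominated by the integrable variable $\Lambda_s\tau_t^2$. By (A.6), the limit of the right side is at most $C\tau_s$. Letting $s\uparrow T$ gives
$$P_t+\tfrac12\operatorname{Var}_t(\xi_t-\hat\xi_t)\le0 .$$
Since $P_t=\theta z\big(\mathcal J(t,x,y;u)-\mathcal J(t,x,y;\hat u)\big)$, this proves optimality and (3.2). Uniqueness follows from the last assertion of Lemma A.1, applied to $a-\hat a$. ∎

*Proof of Proposition 3.3.* At $y=y_\pm(\tau_t)$ we have $\zeta_t=y_\pm$ and $\hat H_t=0$. So $P_t\le0$ and $H_t\ge0$ give
$$(y_\pm-1)\big(G_t-g(\tau_t,y_\pm)\big)\le0 .$$
Thus $g(\tau_t,y_-)\le G_t\le g(\tau_t,y_+)$. Since $g_y=y-z>0$ between the endpoints, $G_t=g(\tau_t,y)$ for a unique $y$. For this $y$, the inequality $P_t\le0$ reads $V_t\ge v(\tau_t,y)$. Attainment follows from (A.4). ∎

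### A.3 Proof of Theorem 3.4

The map $a\mapsto H_s$ is concave, and it is continuous from $L^2(ds\otimes d\mathbb P)$ to $L^1$. So $\mathcal S_0$ is nonempty, closed and convex. By Lemma A.1, $V_0^{1/2}$ is an equivalent Hilbert norm, and $G_0$ is a continuous linear functional. The projection theorem gives a unique maximizer of $G_0-V_0/2$.

The coefficient of $W_1$ in $B$ is $(\Sigma k)_1/\sigma=(\mu-r)/\sigma$. Hence $S=S^0+S'$, where $S^0_s=\kappa_0s+(\mu-r)W_1(s)/\sigma$. The Lévy process $S'$ is independent of $W_1$, and its mean and variance rates both equal $\kappa-\kappa_0$. Under (3.5),
$$\xi_s=\int_s^TY^0\,dS^0+(S'_T-S'_s).$$
The two terms are independent given $\mathcal F_s$. Applying (A.4) to the first gives $H\ge0$, $V_0=\kappa T$ and $G_0=\kappa T+\kappa_0^2T^2/8$. ∎

### A.4 Proof of Theorem 3.5

We take the driving processes on $[0,\infty)$. A bar denotes a running supremum. All $o$ and $O$ bounds in $T$ are deterministic and uniform in $s$.

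We use two standard facts about a Lévy process $U$ started at $0$ (Kyprianou, 2014, Chapters 3 and 8).

- *Duality:* $U_s-\inf_{w\le s}U_w$ has the law of $\bar U_s$.
- *Pollaczek–Khinchine formula:* if $U$ has no positive jumps and positive mean, and $\psi(q)=\log\mathbb Ee^{qU_1}$, then $\mathbb E\exp(q\inf_{w\geq 0}U_w)=\psi'(0+)\,q/\psi(q)$ for $q>0$.

*Step 1: the upper bound.* The jumps of $B$ are distributed as $-j$. So $Z:=Z^0=e^{-U}$, where $U$ is a Lévy process with no positive jumps, mean rate $\ell$ and finite variance. Let $\mathbb Q$ have density $Z_s$ on $\mathcal F_s$. Then $U$ is also a Lévy process under $\mathbb Q$.

Since $U$ crosses each level $c>0$ continuously, optional stopping gives $\mathbb Q(\bar U_s\ge c)=e^{-c}\,\mathbb P(\bar U_s\ge c)$. By duality, as $s\to\infty$,
$$\mathbb E\bar Z_s=\mathbb E^{\mathbb Q}e^{\bar U_s}=1+\mathbb E\bar U_s\sim\ell s,$$
$$\mathbb E\frac{Z_s^2}{\bar Z_s}=\mathbb E^{\mathbb Q}e^{-\bar U_s}=1-\int_0^\infty e^{-2c}\,\mathbb P(\bar U_s\ge c)\,dc\ \downarrow\ \tfrac12.\tag{A.7}$$
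So the increasing function $c(h)^2=\kappa\,\mathbb E\bar Z_h\int_0^h\mathbb E[Z_s^2/\bar Z_s]\,ds$ satisfies $c(h)^2\sim\kappa\ell h^2/2$.

Suppose $V\le V_{\max}$ on $[0,h]$. Fubini's theorem, optional projection and (A.1) give
$$\mathbb E\int_0^h\bar Z_-\,d\langle m\rangle\le V_0+\mathbb E\int_0^hV\,d\bar Z\le V_{\max}\,\mathbb E\bar Z_h .$$
By the Kunita–Watanabe inequality,
$$\operatorname{Cov}(Z_h,m_h)^2\le\mathbb E\int_0^h\frac{d\langle Z\rangle}{\bar Z_-}\cdot\mathbb E\int_0^h\bar Z_-\,d\langle m\rangle\le c(h)^2V_{\max}.$$
The same bound holds conditionally on any interval of length at most $h$.

For a sustainable strategy, $V\le2G$, so (A.2) gives $0\le G\le2e^{\kappa T}$. Let $x_i^2$ be the essential supremum of $G$ on $[(T-ih)^+,T]$, with $x_i\geq0$. Then $x_0=0$. Since $Z>0$, (A.2) yields $x_{i+1}^2\le x_i^2+\sqrt2\,c(h)\,x_{i+1}$, and hence
$$x_{i+1}\le c(h)/\sqrt2+\sqrt{x_i^2+c(h)^2/2}.$$
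The sequence defined by equality here does not depend on $T$, and its increments tend to $c(h)/\sqrt2$. As $H_0\le G_0$, we get $\limsup\mathcal H(T)/T^2\le c(h)^2/(2h^2)$. Letting $h\to\infty$ gives the bound $\kappa\ell/4$.

*Step 2: a reduction.* To prove $\liminf\mathcal H(T)/T^2\ge c_*$, it suffices to find admissible strategies on $[0,T]$ with
$$G_s-\tfrac12V_s\ge-o(T^2)\ \text{ for all }s,\qquad G_0-\tfrac12V_0\ge c_*T^2-o(T^2).\tag{A.8}$$
Indeed, fix $\delta>0$ and continue $a$ on $[T,(1+\delta)T]$ by a fresh copy of (3.5). Its gain is independent of $\mathcal F_T$, so it adds $\kappa_0^2\delta^2T^2/8$ to $H_s$ for every $s\le T$. For large $T$ the combined strategy is sustainable, and its $H_0$ is at least $c_*T^2$. Now let $\delta\downarrow0$.

*Step 3: the general lower bound.* Put $I^0_s=\sup_{w\le s}(\kappa w/2-S_w)$. The process $S_s-\kappa s/2$ has exponent
$$\psi(q)=\tfrac\kappa2q+\tfrac\kappa2q^2-\tfrac16\lambda\,\mathbb Ej^3\,q^3+o(q^3).$$
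Expanding the Pollaczek–Khinchine formula gives $\mathbb EI^0_\infty=1$ and $\operatorname{Var}I^0_\infty=\nu$.

For large $T$, define
$$I=(I^0-\sqrt T)^+,\qquad \Gamma_s=\sqrt T+S_s-\tfrac\kappa2s+I_s\ge0,\qquad \tilde Y_s=\tfrac12\tau_s-\Gamma_s .$$
Given $\mathcal F_s$, the process $I_{s+\cdot}-I_s$ has the law of $(I^0-x)^+$ with $x=\Gamma_s$. Let $\eta\le T$ be the first time at which $\tilde Y\le0$. As $\tilde Y$ has no negative jumps, $\tilde Y_\eta=0$. We use the bounded strategy
$$a_s=\nu^{-1}\tilde Y_{s-}\mathbf 1_{\{s\le\eta\}}\,k .$$

From $\eta$ onward, $G=V=0$. So we work on $\{s<\eta\}$, and all norms below are conditional $L^2$ norms. We have $d\tilde Y=-dS-dI$, and $\tilde Y=\tau/2$ on the support of $dI$. Itô's formula for $\tilde Y^2$ therefore gives
$$2\nu\,\xi_s=\tilde Y_s^2+(\Theta_\eta-\Theta_s)-\int_s^\eta\tau_w\,dI_w,\qquad \Theta=[S]-[I].\tag{A.9}$$
The process $\Theta$ is nondecreasing. Hence
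$$G_s\ge\tilde Y_s^2/(2\nu)-O(T).\tag{A.10}$$

We claim that $\Theta_\eta-\Theta_s$ has conditional variance $o(T^2)$. The compensator of $\Theta$ is $\kappa w$ minus the compensator of $[I]$, so there are three parts to bound.

- Up to $\eta$, a jump of $S$ of size $-j$ makes $\Theta$ jump by at most $\min(j^2,2j\Gamma_-)\le j\min(j,\kappa T)$. So the martingale part of $\Theta$ has variance at most $\lambda T\,\mathbb E[j^2\min(j,\kappa T)^2]$. This is $o(T^2)$ because $\mathbb Ej^3<\infty$.
- We have $\kappa(\eta-s)=\tilde Y_s-(B_\eta-B_s)-(I_\eta-I_s)$, which has variance $O(T)$.
- The increment of the compensator of $[I]$ lies in $[0,\kappa T]$ and has mean at most $\mathbb E(I_\infty^0)^2$. Its second moment is therefore $O(T)$.

For the last term of (A.9), write
$$\int_s^\eta\tau_w\,dI_w=\tau_s(I_\infty-I_s)-\kappa\int_s^T(I_\infty-I_w)\,dw-\int_\eta^T\tau_w\,dI_w .$$
The second term has norm at most $\kappa\int_0^T\|I^0_\infty-I^0_w\|_2\,dw=o(T)$. Since $\Gamma_\eta=\tau_\eta/2$, the third has norm at most $\sup_{0\le x\le\kappa T}x\|(I^0_\infty-x/2)^+\|_2=o(T)$. Thus
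$$V_s\le\frac{\tau_s^2}{4\nu^2}\operatorname{Var}\big[(I^0_\infty-x)^+\big]\Big|_{x=\Gamma_s}+o(T^2).$$

The variance on the right tends to $0$ as $x\to\infty$. It is always at most $\nu$, because a 1-Lipschitz map does not increase variance. There are two cases.

- If $\Gamma_s\ge\sqrt T$, then $V_s=o(T^2)$ and $G_s\ge0$.
- If $\Gamma_s\le\sqrt T$, then $V_s/2\le\tau_s^2/(8\nu)+o(T^2)$, while (A.10) gives $G_s\ge\tau_s^2/(8\nu)-o(T^2)$.

At $s=0$ both cases apply. This proves (A.8) with $c_*=\kappa^2/(8\nu)$.

*Step 4: the complete case.* Suppose $\gamma$ is constant and $\beta^2(1-\rho^2)=0$. Now let $\Gamma$ be $\sqrt T+U$ reflected upward at $0$, and put $\zeta_s=\ell(T-s)e^{-\Gamma_s}$.

The map from $a$ to the integrands of $a^\top dM$ against $W_1$ and $N_s-\lambda s$ is a linear bijection. A backward equation driven by these two martingales, with Lipschitz driver and square integrable terminal value, has a square integrable solution (Tang and Li, 1994). So there is an admissible $a$ for which $\xi_0$ equals $\int_0^T\zeta_-\,dB$ plus a constant. By (A.1) and (A.2),
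$$V_s=\kappa\,\mathbb E_s\int_s^T\zeta_w^2\,dw,\qquad G_s=\kappa\,\mathbb E^{\mathbb Q}_s\int_s^T\zeta_w\,dw\ge0 .$$

Under either measure, given $\Gamma_s=x$, the variable $\Gamma_{s+w}$ has the law of
$$\Gamma^x_w=\max\Big(x+U_w,\ U_w-\inf_{w'\le w}U_{w'}\Big).$$
Let $\phi(x)=\mathbb E\int_0^\infty e^{-2\Gamma_w^x}dw$. By Wald's identity, the mean time for $U$ to reach $c$ is $c/\ell$. Duality then gives
$$\phi(x)\le\phi(0)=\int_0^\infty2e^{-2c}\,\frac c\ell\,dc=\frac1{2\ell}.$$
Also $\phi(x)\to0$ as $x\to\infty$, by dominated convergence. Hence $V_s/2\le\kappa\ell(T-s)^2/4$ always, and $V_s=o(T^2)$ when $\Gamma_s\ge\sqrt T$.

Let $\varrho=\mathbb EZ_1^{1/2}<1$. Since $\Gamma^x_w=\Gamma^0_w$ on $\{U_w\le-x\}$, (A.7) gives
$$\mathbb E^{\mathbb Q}e^{-\Gamma^x_w}\ge\tfrac12-\mathbb Q(U_w>-x)\ge\tfrac12-\min\big(1,e^{x/2}\varrho^w\big).$$
So $G_s\ge\kappa\ell(T-s)^2/4-O(T^{3/2})$ when $\Gamma_s\le\sqrt T$. The same two cases as in Step 3 give (A.8) with $c_*=\kappa\ell/4$. ∎

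### A.5 Proof of Proposition 4.2

*(i)* Take $u'=u+(1,0)^\top$, so that $\mathbb P(A)=1$. As $\epsilon\downarrow0$, the strategy $u^\epsilon$ tends to $u^*$ in $L^2$ on $(s,T]$. Thus $J_s(u^\epsilon)\to J^*(s,X^u_s)$ in $L^1$, and a.s. along a subsequence. A self-enforcing plan must therefore be sustainable.

Suppose a strategy equals $u^*$ after $s+\epsilon$. Its later gain $S_T-S_{s+\epsilon}$ is independent of $\mathcal F_{s+\epsilon}$. So on $[s,s+\epsilon]$ its $H$ and $D$ are those of the problem with horizon $s+\epsilon$. Inequality (A.3) with $c=0$ now gives the stated bound.

*(ii)* Let $h=\kappa\epsilon\le1/8$ and $\epsilon\le(T-s)/2$. Let $H,D$ belong to the perturbed strategy $\hat u^\epsilon$. Define
$$\eta=\inf\Big\{w\ge s:\int_s^w|u'-\hat u|^2>0\Big\}\wedge(s+\epsilon).$$
Then $A=\{\eta<s+\epsilon\}\in\mathcal F_\eta$. The two strategies have the same wealth at $\eta$, and they coincide off $A$.

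On $A$, apply (A.3) at time $\eta$ with horizon $s+\epsilon$, which is allowed by right-continuity. It gives $H_\eta+cD_\eta\le c^2h+h^2$ for all real $c$. Hence
$$H_\eta\le h^2-D_\eta^2/(4h)\quad\text{on }A.\tag{A.11}$$

Put $n=\hat m_\eta-\hat m_s$, $\delta=\hat D_\eta-\hat D_s$ and $q=\operatorname{Var}_s\mathbf 1_A$. The difference between the two conditional means at $\eta$ is $\Xi=\mathbf 1_A(D_\eta-\delta-\hat D_s)$. The law of total variance gives
$$\theta\big(J_s(\hat u^\epsilon)-J_s(\hat u)\big)=\mathbb E_s\big[\mathbf 1_A(H_\eta-\hat H_\eta)\big]-\mathbb E_s[n\,\Xi]-\tfrac12\operatorname{Var}_s\Xi .$$
Since $\operatorname{Var}_s\Xi\ge\frac12\hat D_s^2q-2\,\mathbb E_s[\mathbf 1_A(D_\eta^2+\delta^2)]$, the right side is at most
$$\mathbb E_s\big[\mathbf 1_A(H_\eta-nD_\eta+D_\eta^2)\big]+\Big(\hat D_s\,\mathbb E_s[n\mathbf 1_A]-\tfrac14\hat D_s^2q\Big)+\mathbb E_s\big(n\delta+\delta^2-\hat H_\eta\big)^+.\tag{A.12}$$

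The oscillation of $Y$ on $[s,s+\epsilon]$ is at most the sum of the oscillations of $S$ and of the two barriers. To see this, measure an increase of $Y$ from its last visit to the lower barrier, and a decrease from its last visit to the upper one. Together with (A.4), this shows that $n$, $Y_\eta-Y_s$, $\delta$ and $\hat H_\eta-\hat H_s$ are $O(\sqrt\epsilon)$ in every conditional $L^p$ with $p<\infty$, uniformly in $u'$.

By (A.11), the first term of (A.12) is at most $h^2+2h\,\mathbb E_sn^2=O(\epsilon^2)$.

The second term vanishes if $\hat D_s=0$. Otherwise, $\mathbb E_sn=0$ and Hölder's inequality give $|\mathbb E_s[n\mathbf 1_A]|\le\|n\|_4(2q)^{3/4}$. Maximizing over $q$ bounds the term by $C\|n\|_4^4=O(\epsilon^2)$.

For the third term, first suppose $\hat H_s>0$. The integrand is at most
$$\big(|n\delta|+\delta^2+|\hat H_\eta-\hat H_s|\big)^4/\hat H_s^3,$$
whose mean is $O(\epsilon^2)$. If instead $\hat H_s=0$, then $g_y(\tau_s,Y_s)=0$. Taylor's formula gives $|\delta|\le C\big(\epsilon+|Y_\eta-Y_s|^2\big)$, so the term is $O(\epsilon^{3/2})$. ∎
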